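# Completeness and Incompleteness of a Hoare Logic for Quantum Error Correcting Programs with Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Zhou, Fang, Zhao and Ying introduced a Hoare logic with Pauli assertions for quantum error correcting (QEC) programs. They proved it sound, and relatively complete for loop-free programs, and left completeness for loops open. We show that the logic is incomplete. A valid triple with one qubit, one loop and one occurrence of the $T$ gate has no derivation, even with quantifiers and arbitrary classical predicates. We then characterize the finite instruction sets, acting on blocks of qubits under classical control, for which adding quantifiers gives relative completeness. These include Clifford gates with Pauli-string measurements. Adding integer factors as well gives relative completeness for all programs. This repair is minimal among extensions closed under quantifiers, up to auxiliary qubits. Finally, the unmodified logic is relatively complete when loops assign only Boolean variables.

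## 1 Introduction

Fault-tolerant protocols contain loops. Syndromes are measured until they agree, and resource states are prepared until they pass a test. A program logic for QEC therefore needs an assertion language in which loop invariants can be written.

Huang et al. [1] designed a logic whose assertions combine Pauli expressions and classical conditions by the connectives of quantum logic. They proved soundness for all programs and completeness for loop-free programs. Completeness for while-loops is the first open problem in their concluding section, and it is the subject of this paper.

Throughout, *complete* means relatively complete in the sense of Cook [2]: every valid partial-correctness triple is derivable when all true entailments are available.

**Technical challenge.** Two difficulties arise.

- *Measuring the power of one assertion.* Every individual value of a weakest liberal precondition can be written as a Pauli expression. The question is which infinite families of subspaces a single formula can describe.
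- *Passing from undefinability to unprovability.* A proof may use an invariant stronger than the weakest precondition. We need triples that force the intermediate assertion, even when the available instructions cannot be undone.

**Contributions.** Let $AExp$ be the assertion language of [1]. Let $AExp_\exists$ add integer quantifiers, and let $AExp_{\mathbb Z}$ further allow integer terms as scalar factors.

- *Exact expressive power* (Section 3). We characterize the predicates definable in $AExp_\exists$ and in $AExp_{\mathbb Z}$.
- *A negative answer to the open problem* (Section 4.2). The logic is incomplete, and no strengthening of its Boolean expressions or exponents repairs it.
- *Completeness with loops* (Section 4.3). The same rules are complete over $AExp_{\mathbb Z}$ for all programs, and over $AExp$ when loops assign only Boolean variables. Over $AExp_\exists$ they are complete when loops measure only signed Pauli strings and execute boundedly many $T$ gates. Given auxiliary qubits, every complete extension closed under quantifiers is at least as expressive as $AExp_{\mathbb Z}$.
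- *A classification of instruction sets* (Section 5). For a finite set of instructions acting blockwise under classical control, we give a necessary and sufficient algebraic condition for completeness over $AExp_\exists$.

**Comparison to existing works.** The completeness theorems of [5, 6, 7] allow arbitrary semantic predicates, and that of [8] assumes an expressive interpretation. The closest positive result is due to Su, Feng, Ying and Zhou [4]. They use Gödelization to obtain an expressive language for expectation-based reasoning, built on generalized Pauli operators. Our theorem for $AExp_{\mathbb Z}$ is a subspace counterpart and uses the same classical technique. The main additions here are the incompleteness theorem, the exact boundary, and the minimality of the repair.

## 2 Motivating example: Computing and uncomputing

### 2.1 Basic Notations and Concepts

*Spaces.* The system has finitely many qubits, $N\ge1$, and its space $\mathcal H$ has dimension $D=2^N$. Qubits that a program does not use are *spare*, and assertions may mention them. Put $\omega=e^{i\pi/4}$ and $\mathbb F=\mathbb Q(\omega)$. A subspace is *rational* if it is spanned by vectors over $\mathbb F$. We write $E_{ab}$ for matrix units and $K^{-1}V$ for the preimage of $V$ under $K$.

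*Assertions.* We recall the syntax of [1]. A memory $m$ gives values to integer and Boolean variables. Integer terms $t$ use $+,-,\times$, and Boolean expressions $b$ are quantifier-free. Scalars, Pauli expressions and assertions are given by

$$
\begin{aligned}
s&::=(-1)^b\mid\sqrt2\mid s/2^t\mid s+s\mid -s\mid ss,\\
P&::=X_i\mid Y_i\mid Z_i\mid sP\mid PP\mid P+P,\\
A&::=b\mid P\mid\neg A\mid A\wedge A\mid A\vee A\mid A\Rightarrow A.
\end{aligned}
$$

Negative exponents, which [1] excludes, may be read literally. None of our constructions needs them.

An assertion denotes a subspace $[\![A]\!]_m$. A Boolean expression denotes $\mathcal H$ or $0$, and a Pauli expression denotes its $+1$-eigenspace. The connectives $\neg,\wedge,\vee$ are orthocomplement, intersection and sum, and $A\Rightarrow B$ means $\neg A\vee(A\wedge B)$. An expression is *closed* if it has no variables.

**Observation 2.1.** Every matrix $G$ over $\mathbb Z[\omega]$ is the value of a closed Pauli expression. Indeed, $I=X_1X_1$, $iI=X_1Y_1Z_1$, $\omega=(1+i)/\sqrt2$, and matrix units are products of factors $X_i$ and $(I\pm Z_i)/2$. The atom $I+G$ denotes $\ker G$. Hence every rational subspace is denoted by a closed atom.

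*Programs.* The atomic statements are **skip**, assignments, resets $q_i:=|0\rangle$, gates, and measurements $y:=\mathbf{meas}[P]$. The gates are $X,Y,Z,H,\mathsf S,T,CNOT,CZ,iSWAP$, where $\mathsf S=T^2$. A measurement projects onto $[\![P]\!]_m$ with outcome 0, or onto its orthocomplement with outcome 1. Programs are formed by sequencing, **if** and **while**, with classical guards.

### 2.2 A one-qubit loop

Let $S_\star$ be the following program, with integer variables $j$ and $x$.

```
while j < 2x do
    if j < x then q1 *= H else skip end;
    q1 *= T;
    if j < x then skip else q1 *= Z; q1 *= S; q1 *= H end;
    j := j + 1
end
```

An iteration applies $U=TH$ if $j<x$, and $H\mathsf SZT=U^{-1}$ otherwise. From $j=0$ the program terminates and its net effect is the identity. So the triple

$$
\{\,j=0\wedge Z_1\,\}\ S_\star\ \{\,Z_1\,\}\tag{1}
$$

is valid. An invariant has to describe the midpoint states $U^x|0\rangle$ for all $x\ge 0$. These are dense in a circle of the Bloch sphere. We will show that no single assertion can describe such a family.

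## 3 The Expressive Power of the Assertion Logic

### 3.1 Assertion languages

We consider three enlargements of $AExp$.

- $AExp_\exists$ adds $\exists x.A$ for integer variables, with $[\![\exists x.A]\!]_m=\bigvee_{k\in\mathbb Z}[\![A]\!]_{m[k/x]}$. This is the usual quantifier of first-order quantum logic (see [8]).
- $AExp_{\mathbb Z}$ adds to $AExp_\exists$ the production $s::=t$.
- $AExp_\infty$ is $AExp_\exists$ with *arbitrary* functions of the memory allowed as Boolean expressions and exponents. It does not have the production $s::=t$, and serves to strengthen the negative results.

On assertions with values in $\{0,\mathcal H\}$, connectives and quantifiers behave classically. Thus $AExp_\exists$ contains first-order arithmetic.

A *predicate* is a map $f$ from memories to subspaces. It is *arithmetical* if it depends on finitely many variables, takes rational values, and has a graph definable in first-order arithmetic. Here rational subspaces are coded by their reduced echelon bases.

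### 3.2 Sparse families

**Definition 3.1.** For a finite set $C\subset\mathbb C$ and $w\ge1$, let

$$
\Omega(C,w)=\Big\{\sum_{j=1}^w c_j2^{e_j}: c_j\in C,\ e_j\in\mathbb Z\Big\}.
$$

1. A set of numbers is *sparse* if it lies in some $\Omega(C,w)$.
2. A set of vectors or matrices of a fixed size is *p-sparse* (projectively sparse) if there is one sparse set $\Omega$ such that every member, after multiplication by some nonzero scalar, has all entries in $\Omega$.
3. A family of subspaces is *sparse* if there is one sparse set $\Omega$ such that every member is the solution set of homogeneous linear equations with coefficients in $\Omega$.

**Lemma 3.2 (Closure).**

1. P-sparse sets are closed under finite unions, products, tensor products, images under fixed linear maps, and inversion of invertible matrices.
2. Sparse families are closed under finite unions. If $\mathcal F$ is sparse, so are the families of all orthocomplements, all meets and all joins of its members. So is $\{K^{-1}V:K\in\mathcal K,\ V\in\mathcal F\}$ for p-sparse $\mathcal K$.
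3. The vectors spanning the members of a sparse family of lines form a p-sparse set.

**Lemma 3.3 (Countable closure).**

1. A p-sparse set of nonzero vectors has countable closure in projective space.
2. If the pairs $(p,q)$, with $pq\ne0$, range over a p-sparse set, then the set of ratios $p/q$ has countable closure in the compact group $\mathbb T=\mathbb C^*/2^{\mathbb Z}$.

**Theorem 3.4 (Expressive power).**

1. The values of any assertion of $AExp_\infty$ form a sparse family.
2. A predicate is definable in $AExp_\exists$ if and only if it is arithmetical and its values form a sparse family.
3. A predicate is definable in $AExp_{\mathbb Z}$ if and only if it is arithmetical.

The proofs are in Appendix A.

## 4 The Program Logic with Loops

### 4.1 Correctness formula and proof system

A *run* $m\xrightarrow{K}m'$ of $S$ is a terminating execution path, with a choice of outcome at each measurement and reset. Its operator $K$, possibly zero, is the product of the operators applied along the path. A reset contributes $|0\rangle\langle0|$ or $|0\rangle\langle1|$.

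The output at $m'$ on input $(m,\rho)$ is the sum of $K\rho K^\dagger$ over these runs. Therefore $\{A\}S\{B\}$ is valid exactly when $K[\![A]\!]_m\subseteq[\![B]\!]_{m'}$ for every run. The weakest liberal precondition is

$$
wlp(S,B)(m)=\bigcap_{m\xrightarrow{K}m'}K^{-1}[\![B]\!]_{m'}.\tag{2}
$$

The axioms of [1] assign the following preconditions to a postcondition $B$.

| Statement | Precondition |
|---|---|
| **skip** | $B$ |
| $x:=e$ | $B[e/x]$ |
| gate $U$ | $B$ with each elementary Pauli $p$ replaced by an expression for $U^\dagger pU$ |
| $y:=\mathbf{meas}[P]$ | $(P\wedge B[0/y])\vee(\neg P\wedge B[1/y])$ |
| reset of $q_i$ | $(Z_i\wedge B)\vee(-Z_i\wedge B[-Y_i/Y_i,-Z_i/Z_i])$ |

The rules (Seq), (If), (While) and (Con) are

$$
\frac{\{A\}S_1\{R\}\quad\{R\}S_2\{B\}}{\{A\}S_1;S_2\{B\}}\qquad
\frac{\{A_0\}S_0\{B\}\quad\{A_1\}S_1\{B\}}{\{(\neg b\wedge A_0)\vee(b\wedge A_1)\}\ \mathbf{if}\ b\ \mathbf{then}\ S_1\ \mathbf{else}\ S_0\ \{B\}}
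$$

$$
\frac{\{b\wedge R\}S\{R\}}{\{R\}\ \mathbf{while}\ b\ \mathbf{do}\ S\ \{\neg b\wedge R\}}\qquad
\frac{A\models A'\quad\{A'\}S\{B'\}\quad B'\models B}{\{A\}S\{B\}}.
$$

Entailment is pointwise inclusion. We have corrected evident misprints in the conclusions of (While) and (Con) in [1, Fig. 3].

An *extension* of $AExp$ is a larger language of predicates that is closed under the connectives and under the substitutions in the table. The substitutions must have their intended meaning, namely updating the memory or taking a preimage under a gate. The three languages of Section 3.1 are extensions.

**Theorem 4.1 ([1, Theorem 4.3 and Appendices A.6–A.7]).** The system is sound, and the axioms give weakest liberal preconditions. Rules (Seq) and (If) give weakest liberal preconditions when their premises do.

The proof in [1] uses only the denotations of assertions, so it applies to every extension. For example, the measurement and reset axioms are instances of

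$$
\Pi^{-1}V_0\cap(I-\Pi)^{-1}V_1=(\operatorname{im}\Pi\cap V_0)+(\ker\Pi\cap V_1),
$$

which holds for every projector $\Pi$.

Any derivation for a loop or a sequential composition ends with (While) or (Seq), respectively, followed by uses of (Con). It therefore supplies an invariant or an intermediate assertion.

### 4.2 Incompleteness theorem

**Theorem 4.2 (Incompleteness).** With any number of spare qubits, the valid triple (1) is not derivable over $AExp_\infty$. In particular, it is not derivable in the system of [1].

*Proof.* Suppose a derivation has invariant $R$, and let $\mathcal H'$ be the space of the spare qubits. Fix $k\ge0$. Let $V_i$ be the value of $R$ when $x=k$, $j=i$ and all other variables are zero. Soundness gives

$$
V_0\supseteq|0\rangle\otimes\mathcal H',\qquad V_{2k}\subseteq|0\rangle\otimes\mathcal H',
$$

together with $V_{i+1}\supseteq UV_i$ for $0\le i<k$ and $V_{i+1}\supseteq U^{-1}V_i$ for $k\le i<2k$. Hence $V_k=U^k|0\rangle\otimes\mathcal H'$.

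Intersect this with the fixed subspace in which all spare qubits are $|0\rangle$. By Theorem 3.4(1) and Lemma 3.2, the set $\{U^k|0\rangle:k\ge0\}$ is p-sparse.

Let $\lambda$ be the ratio of the eigenvalues of $U$, so $|\lambda|=1$. Since $\operatorname{tr}U=(1-\omega)/\sqrt2$ and $\det U=-\omega$,

$$
\lambda+\lambda^{-1}+2=\frac{(\operatorname{tr}U)^2}{\det U}=1-\frac1{\sqrt2}.
$$

This is not an algebraic integer, so $\lambda$ is not a root of unity. Also, $|0\rangle$ is not an eigenvector of $U$. In an eigenbasis, $U^k|0\rangle$ is thus proportional to $(\lambda^kp,q)$ with $pq\ne0$. The closure of these points in projective space is a circle, contradicting Lemma 3.3(1). ∎

### 4.3 Completeness theorems

The first step is Cook's reduction [2].

**Lemma 4.3.** Let $\mathcal L$ be $AExp$ or an extension. Suppose $wlp(L,B)$ is definable in $\mathcal L$ for every loop $L$ in $S$ and every $B\in\mathcal L$. Then $wlp(S,B)$ is definable for every $B\in\mathcal L$, and every valid triple for $S$ over $\mathcal L$ is derivable.

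*Proof.* By induction on $S$, we find an assertion $R$ defining $wlp(S,B)$ such that $\{R\}S\{B\}$ is derivable. Theorem 4.1 covers all cases except loops.

For a loop with guard $b$ and body $S'$, take the $R$ given by the hypothesis. Splitting off the first iteration in (2) gives $b\wedge R\models wlp(S',R)$ and $\neg b\wedge R\models B$. The induction hypothesis, (Con) and (While) now derive $\{R\}S\{B\}$.

Any valid precondition entails $R$, so (Con) finishes the proof. ∎

A *signed Pauli string* is $(-1)^b$ times a product of elementary Paulis on distinct qubits.

**Theorem 4.4 (Completeness).** Let $\{A\}S\{B\}$ be valid, with $A,B\in\mathcal L$. It is derivable over $\mathcal L$ in each of the following cases.

1. $\mathcal L=AExp_{\mathbb Z}$.
2. $\mathcal L=AExp_\exists$, and for each loop in $S$ the operators of all its runs form a p-sparse set. This holds, in particular, if loops measure only signed Pauli strings and the number of $T$ gates executed is bounded over all their runs.
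3. $\mathcal L=AExp$, and assignments and measurements inside loops write only to Boolean variables.

*Proof.* We check the hypothesis of Lemma 4.3 for a loop $L$ and a postcondition $B$.

(1) Restrict memories to the variables of $L$ and $B$. The runs form a recursively enumerable set, with operators over $\mathbb F$, and $[\![B]\!]$ is arithmetical. A subspace $V$ equals the intersection (2) exactly when it lies in every term and is the intersection of at most $D$ terms. This is an arithmetical condition, and it shows that $V$ is rational. Apply Theorem 3.4(3).

(2) As in (1), $wlp(L,B)$ is arithmetical. Its values form a sparse family by equation (2), Theorem 3.4(1) and Lemma 3.2(2). Apply Theorem 3.4(2).

For the special case, consider a product $K$ of Clifford gates and Pauli-string projectors. Reset operators are such products. These operations send stabilizer states to scalar multiples of stabilizer states, of which there are finitely many on $2N$ qubits up to phase [19]. The vector $(K\otimes I)\sum_a|a\rangle|a\rangle$ determines $K$, so there are finitely many $K$ up to scalars. Inserting boundedly many $T$ gates keeps the set finite up to scalars.

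(3) We use induction on the nesting of loops. Let $L$ have guard $b$ and body $S'$. By the induction hypothesis and Lemma 4.3, the predicates

$$
R_0=\mathbf{true},\qquad R_{k+1}=(\neg b\wedge B)\vee(b\wedge wlp(S',R_k))
$$

are definable in $AExp$. The predicate $R_k$ is the intersection (2) restricted to runs with fewer than $k$ iterations. So the sequence decreases to $wlp(L,B)$.

Suppose $L$ writes to $v$ Boolean variables, and fix the values of all other variables. On the resulting $2^v$ memories, $R_{k+1}$ is determined by $R_k$. The sum of the dimensions over these memories starts at $2^vD$ and falls strictly until the sequence becomes constant. This bound does not depend on the fixed values. Hence $R_{2^vD}$ defines $wlp(L,B)$. ∎

The next theorem shows that the expressive power added in case (1) cannot be avoided. Its proof is in Appendix B.

**Theorem 4.5 (Minimality).** Let $\mathcal L$ be an extension on $3N$ qubits that is closed under $\exists$. Suppose every valid triple with pre- and postcondition in $AExp$ is derivable over $\mathcal L$. If $f$ is a predicate on the first $N$ qubits definable in $AExp_{\mathbb Z}$, then $f\otimes(\mathbb C^2)^{\otimes2N}$ is definable in $\mathcal L$.

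## 5 Classification of Instruction Sets and a Case Study

### 5.1 Completeness conditions

A QEC program typically calls a fixed collection of routines on code blocks. We now determine for which collections quantifiers alone give completeness.

**Definition 5.1.** A *gadget* on a block of $n$ qubits is a program of the form

$$
\gamma::=\ o:=c\ \mid\ \text{gate};\gamma\ \mid\ y:=\mathbf{meas}[P];\ \mathbf{if}\ y\ \mathbf{then}\ \gamma\ \mathbf{else}\ \gamma.
$$

All quantum operations act within the block, each $P$ is closed, and the integer constants $c$ at the leaves are distinct. Thus $o$ reports the branch taken. Each leaf has a $2^n\times2^n$ operator over $\mathbb F$.

For a finite set $\Gamma$ of gadgets, a *$\Gamma$-program* is built by sequencing, **if** and **while** from **skip**, classical assignments, and gadgets of $\Gamma$ placed on any of finitely many disjoint blocks.

Resets are covered by writing them as a measurement followed by a conditional $X$.

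For a matrix monoid $M$ and a nonzero subspace $W$, put

$$
M_W=\{g|_W: g\in M,\ gW=W\}\subseteq GL(W).
$$

A subset of $GL(W)$ is *virtually dyadic* if, in some basis of $W$, it lies in finitely many left cosets of

$$
\Delta=\{c\cdot\operatorname{diag}(2^{e_1},\dots,2^{e_r}):c\in\mathbb C^*,\ e_i\in\mathbb Z\},\qquad r=\dim W.
$$

**Theorem 5.2 (Classification).** Let $\Gamma$ be a finite set of gadgets on $n$ qubits, and let $M$ be the monoid generated by their leaf operators. The following are equivalent.

- **(a)** The system over $AExp_\exists$ is complete for $\Gamma$-programs.
- **(b)** Every valid triple $\{P\}S\{P\}$, with $P$ a closed Pauli expression and $S$ a $\Gamma$-program on at most $2^n$ blocks, is derivable over $AExp_\infty$ with some number of spare qubits.
- **(c)** $M_W$ is virtually dyadic whenever $W\ne0$ is the image of an element of $M$.
- **(d)** $M$ is p-sparse.

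We use two lemmas, proved in Appendix C.

**Lemma 5.3.** A submonoid of $GL_r(\mathbb C)$ is p-sparse if and only if it is virtually dyadic.

**Lemma 5.4.** Let $M$ be a finitely generated monoid of complex matrices. If $M_W$ is p-sparse whenever $W\neq0$ is the image of an element of $M$, then $M$ is p-sparse.

*Proof of Theorem 5.2.* The implication (a)⇒(b) is immediate, and the two lemmas give (c)⇒(d). The operator of a run of a loop in a $\Gamma$-program is a tensor product of elements of $M$ and an identity. So Theorem 4.4(2) gives (d)⇒(a).

For (b)⇒(c), fix $W$ and let $r=\dim W$. The case $r=1$ is trivial, so assume $r\ge2$. Choose a basis $w_1,\dots,w_r$ of $W$ with entries in $\mathbb F$, and put

$$
\delta=\sum_{\pi}\operatorname{sgn}(\pi)\,w_{\pi(1)}\otimes\dots\otimes w_{\pi(r)}.
$$

If $gW=W$, then $g^{\otimes r}\delta=\det(g|_W)\,\delta$. This identity takes the place of uncomputation. By Observation 2.1, some closed $P$ denotes the line $\mathbb C\delta$ on $r$ blocks.

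Let each integer $x$ code a word of leaves, computably and so that every word has a code. Let $g_x\in M$ be its operator. Classical while-programs are Turing complete, so there are $\Gamma$-programs as follows, none of which changes $x$.

- $\mathit{Check}$ is classical and terminates exactly when $g_xW=W$.
- $\mathit{Run}_i$ calls the gadgets named by $x$ on block $i$, and diverges unless each reports the prescribed leaf. From every memory it has exactly one run, whose operator is $g_x$ on block $i$.

Then the triple

$$
\{P\}\ (\mathit{Check};\mathit{Run}_1);(\mathit{Run}_2;\dots;\mathit{Run}_r)\ \{P\}
$$

is valid. By (b), it has an intermediate assertion $R\in AExp_\infty$. Take $g=g_x$ with $gW=W$, and let $m$ be a final memory of the first half on input $x$. Writing $\mathcal H'$ for the space of the spare qubits, soundness gives

$$
(g\otimes I)\delta\otimes\mathcal H'\ \subseteq\ [\![R]\!]_m\ \subseteq\ \big((I\otimes g^{\otimes(r-1)})^{-1}\mathbb C\delta\big)\otimes\mathcal H'.
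$$

The map $I\otimes g^{\otimes(r-1)}$ is injective on $W^{\otimes r}$. So the intersection of $[\![R]\!]_m$ with the fixed subspace $W^{\otimes r}\otimes|0\cdots0\rangle$ is exactly the line through $(g\otimes I)\delta\otimes|0\cdots0\rangle$. By Theorem 3.4(1) and Lemma 3.2, the vectors $(u\otimes I)\delta$ with $u\in M_W$ form a p-sparse set.

Finally, $\delta=\sum_iw_i\otimes\delta_i$ with linearly independent $\delta_i$. The linear map $u\mapsto(u\otimes I)\delta$ on $\operatorname{End}(W)$ therefore has a linear left inverse. Hence $M_W$ is p-sparse, and Lemma 5.3 gives (c). ∎

**Corollary 5.5.** Suppose the gadgets of $\Gamma$ contain no measurements. Then the system over $AExp_\exists$ is complete for $\Gamma$-programs if and only if the gadgets generate a finite group modulo phases.

*Proof.* Finiteness gives (d). Conversely, apply (c) to the whole space. If unitaries $g,h$ lie in the same coset of $\Delta$, then $g^{-1}h\in\Delta$ has eigenvalues of equal modulus, so it is scalar. Thus $M$ is finite modulo phases, and a finite submonoid of a group is a group. ∎

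### 5.2 Case study: Two alternating measurements

With measurements, finiteness is no longer the boundary. On a block of two qubits, let $\Gamma$ consist of the measurement of $Z_2$ and the measurement of

$$
P_V=\tfrac12(I+Z_1)Z_2+\tfrac12(I-Z_1)V.
$$

Let $\Pi$ and $\Pi'$ be their respective $+1$-projectors, and let $W=\operatorname{im}\Pi$.

**Case I: $V=X_2$.** The operator $\Pi\Pi'\Pi$ acts on $W$ as $\operatorname{diag}(1,\frac12)$, so $M$ is infinite modulo scalars. Every element of $M$ is block diagonal with respect to the first qubit. Each diagonal block is a product of projectors onto $|0\rangle,|1\rangle,|+\rangle,|-\rangle$, so its entries are $0$ or $\pm2^{e/2}$ with $e\in\mathbb Z$. Condition (d) holds, and the system over $AExp_\exists$ is **complete** for $\Gamma$-programs.

**Case II: $V=(X_2+Z_2)/\sqrt2$.** Now $\Pi\Pi'\Pi$ acts on $W$ as $\operatorname{diag}(1,\frac{2+\sqrt2}4)$. If (c) held, two powers of this matrix would share a coset, so some positive power would lie in $\Delta$. But $(2+\sqrt2)^k$ is irrational for every $k\ge1$. The system is **incomplete** for $\Gamma$-programs, even over $AExp_\infty$.

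## 6 Related Work

*Completeness of program logics.* The role of expressiveness goes back to Cook [2]. Proving incompleteness by forcing an undefinable intermediate assertion is the method of Wand [3]. Batz et al. [13] give an expressive language for probabilistic programs. In the quantum setting, besides the works compared in Section 1, Sun et al. [9] prove relative completeness of a satisfaction-based logic. Ye and Palsberg [12] prove it for Hermitian assertions in a compiler for Pauli-product measurements. Chareton et al. [11] give a logic for hybrid programs with unbounded loops and show that validity is undecidable. Theorem 4.2 has a different cause, since it persists with arbitrary classical oracles. The use of $\mathbb Z[1/\sqrt2]$ for the coefficients of Pauli assertions comes from Sundaram et al. [10].

*Matrices with restricted entries.* Lemma 3.3 is in the spirit of van den Dries's tameness results for the real field with the powers of two [18]. Corvaja et al. [14] and Puch and Smertnig [15] use unit equations to prove virtual diagonalizability of groups whose entries are bounded sums from a finitely generated multiplicative group. The latter paper also treats semigroups of invertible matrices. Lemma 5.3 is a projective, base-two analogue, for which a topological proof suffices. The proof of Lemma 5.4 adapts the rank decomposition and exterior-power technique of Hrushovski et al. [16] and Bumpus et al. [17].

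## 7 Discussion and Future Works

The rules of [1] need no change to handle loops. Once quantifiers are present, the remaining obstacle is the syntax of scalars, and one additional production removes it. Our results concern partial correctness on finitely many qubits, relative to entailment, and they have not been mechanized. Two questions remain.

1. *Deciding the criterion.* We do not give an algorithm that decides the conditions of Theorem 5.2 from $\Gamma$.
2. *Finding short invariants.* Our invariants can be exponentially large in the number of qubits. It would be useful to identify QEC protocols that admit invariants of polynomial size.

## A Supplementary Materials for Section 3

### A.1 Proof of Lemma 3.2

Sparse sets of numbers are closed under finite unions, sums, products and complex conjugation. So a fixed polynomial maps tuples from a sparse set into a sparse set. This proves (1), using the adjugate for inverses.

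For (2), a finite union uses the union of the coefficient sets. A meet is defined by the union of the systems of equations, so it needs no new coefficients. Preimages are handled by $K^{-1}\ker G=\ker(GK)$.

Next, take a maximal independent set of equations for a subspace. By Cramer's rule, the subspace has a basis whose entries are zero or signed minors of this system, the empty minor being 1. This proves (3). The conjugates of these basis vectors are equations for the orthocomplement. Joins follow by De Morgan's law. ∎

### A.2 Proof of Lemma 3.3

(1) After rescaling, each vector has the form $\sum_{j=1}^w2^{e_j}c_j$, with $w$ fixed and the $c_j$ from a fixed finite set of vectors. Let $\Lambda$ be the $\mathbb Z[\frac12]$-span of that set. It is countable.

Consider a sequence of such vectors that converges projectively. Pass to a subsequence along which each $c_j$ is constant, and each difference $e_i-e_j$ is constant or tends to $\pm\infty$. Collect the terms whose exponents differ by constants. The $k$-th vector becomes

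$$
\sum_l2^{a_l(k)}d_l,\qquad d_l\in\Lambda\text{ fixed},\qquad a_l(k)-a_{l+1}(k)\to+\infty.
$$

The vectors are nonzero, so some $d_l$ is nonzero. The limit is the class of the first nonzero $d_l$. Hence there are only countably many limits.

(2) The pairs $(2^ep,q)$ with $e\in\mathbb Z$ are also p-sparse. By (1), the closure of their ratios in $\mathbb C^*$ is countable. It is invariant under $2^{\mathbb Z}$, so its image in $\mathbb T$ is closed and countable. ∎

### A.3 Proof of Theorem 3.4

*Part (1).* By induction, the values of a scalar expression form a sparse set, whatever functions appear as $b$ and $t$. The same then holds for the entries of a Pauli expression $P$. The atom $P$ denotes $\ker(P-I)$, and a Boolean atom takes at most two values. Lemma 3.2(2) handles the connectives and quantifiers.

*Necessity in (2) and (3).* We show by induction that assertions of $AExp_{\mathbb Z}$ are arithmetical. Atoms have computable rational values. Since $\mathbb F$ is closed under conjugation, the connectives preserve rationality and are computable. Finally, $V=[\![\exists x.A]\!]_m$ exactly when $V$ contains every $[\![A]\!]_{m[k/x]}$ and is the join of $D$ of them, with repetitions allowed. Sparsity in (2) follows from part (1).

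*Sufficiency in (3).* Let $f$ be arithmetical, with variables $\bar x$. For fresh integer variables $\bar z$, put

$$
G(\bar z)=\sum_{a,b}\sum_{l=0}^3z_{abl}\,\omega^lE_{ab}.
$$

Every rational subspace is $\ker G(\bar z)$ for some $\bar z$. Let the arithmetical formula $\varphi(\bar x,\bar z)$ state that $\ker G(\bar z)=f(\bar x)$, and consider

$$
\exists\bar z.\ \big(\varphi(\bar x,\bar z)\wedge(I+G(\bar z))\big).\tag{3}
$$

Every term of this join is $0$ or $f(\bar x)$, and at least one is $f(\bar x)$. So (3) defines $f$.

*Sufficiency in (2).* Suppose also that each $f(m)$ is defined by equations with coefficients in $\Omega(C,w)$, where $0\in C$. We first arrange that $C\subset\mathbb F$.

Choose an $\mathbb F$-basis $\theta_1,\dots,\theta_h$ of the $\mathbb F$-span of $C$. Let $C'\subset\mathbb F$ consist of $0$ and the coordinates of the elements of $C$. Each defining linear form is $\ell=\sum_i\theta_i\ell_i$, where the $\ell_i$ have coefficients in $\Omega(C',w)$. If $\ell$ vanishes on a vector over $\mathbb F$, then so does every $\ell_i$. As $f(m)$ is rational, all the $\ell_i$ vanish on it. Conversely, their common kernel lies in $f(m)$. So they define $f(m)$.

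Clearing denominators, we may assume $C\subset\mathbb Z[\omega]$. Keep at most $D$ equations and multiply them by a suitable power of two. Then every $f(m)$ is the kernel of a matrix

$$
G(\bar z)=\sum_{j=1}^{wD^2}G_j/2^{z_j},\qquad z_j\ge0,\quad G_j\in\{cE_{ab}:c\in C,\ 1\le a,b\le D\}.
$$

For each of the finitely many tuples $(G_j)$, form (3), including $\bar z\ge0$ in $\varphi$. This is an assertion of $AExp_\exists$ by Observation 2.1. The disjunction of these assertions defines $f$. ∎

## B Proof Omitted in Section 4.3

We prove Theorem 4.5. Divide the qubits into registers $Q_1,Q_2,Q_3$ of dimension $D=2^N$. Let $\mathcal H'$ be the space of $Q_2Q_3$, let $e=|0\cdots0\rangle\in\mathbb C^D$, and let $\Phi=\sum_a|a\rangle|a\rangle$.

Call the matrices $I\pm\omega^lE_{ab}$, with $a\ne b$ and $0\le l\le3$, *elementary*. They form a finite set closed under inversion. The ring $\mathbb Z[\omega]$ is Euclidean [21]. By Euclid's algorithm, every rational line is therefore $\mathbb C\,ge$ for some product $g$ of elementary matrices.

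We implement an elementary matrix $u$ by post-selected gate teleportation (cf. [20]). To post-select on a rational subspace, measure the atom given by Observation 2.1 and diverge on outcome 1. The implementation has four steps.

1. Reset $Q_2Q_3$.
2. Post-select $Q_2Q_3$ on the line through $(I\otimes u)\Phi$.
3. Post-select $Q_1Q_2$ on the line through $\Phi$.
4. Swap $Q_1$ and $Q_3$ using $CNOT$ gates.

The overlap in step 2 is nonzero because $u$ has unit diagonal. Step 3 maps $v\otimes(I\otimes u)\Phi$ to $\Phi\otimes uv/D$. So the operators of the runs are nonzero multiples of $u\otimes|\Phi\rangle\langle s|$, one for each computational basis state $s$ of $\mathcal H'$.

Let $f$ have variables $\bar y$. Let a fresh variable $x$ code words of elementary matrices, and write $g_x$ for the product. The program $S_1$ implements the word coded by $x$ and then executes $\mathit{Clean}$, which resets $Q_2Q_3$ and sets all scratch variables to zero. The program $S_2$ does the same for the inverse word. Neither changes $x$.

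The runs of $S_1$ have operators $c\,g_x\otimes|0\rangle\langle s|$, and for every $s$ some run has $c\ne0$. The same holds for $S_2$ with $g_x^{-1}$. Hence $\{A\}S_1;S_2\{A\}$ is valid for $A=Z_1\wedge\dots\wedge Z_N$.

By hypothesis this triple is derivable, with some intermediate assertion $R\in\mathcal L$. If the scratch variables of $m$ are zero, then the runs of $S_1$ from $m$ end in $m$. Soundness for the two halves gives

$$
g_xe\otimes|0\rangle\in[\![R]\!]_m\subseteq g_xe\otimes\mathcal H'.
$$

Let $R'\in\mathcal L$ be the precondition that the axioms assign to $\mathit{Clean}$ and $R$. By equation (2), $R'$ denotes $g_xe\otimes\mathcal H'$ at every memory.

By Theorem 3.4(3), $f$ is arithmetical. So there is an arithmetical formula $\varphi(\bar y,x)$ stating that $g_xe\in f(\bar y)$. A rational subspace is the join of its rational lines. Therefore $\exists x.(\varphi\wedge R')$ defines $f\otimes\mathcal H'$. ∎

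## C Proofs Omitted in Section 5.1

### C.1 Proof of Lemma 5.3

A virtually dyadic set is p-sparse by Lemma 3.2(1). Conversely, let $\mathcal G\subseteq GL_r(\mathbb C)$ be a p-sparse monoid.

Call a submonoid $\mathcal G'$ *large* if there is a finite set $\Theta\subseteq\mathcal G$ such that, for every $g\in\mathcal G$, some $\theta\in\Theta$ has $\theta g\in\mathcal G'$. Largeness is transitive and is preserved by preimages under surjective homomorphisms. The kernel of a homomorphism to a finite group is large, because the image is a subgroup.

It suffices to find a large submonoid that lies in $\Delta$ in some basis. We may therefore replace $\mathcal G$ by a large submonoid at each step.

*Step I: Triangular form.* We use induction on $r$, the case $r=1$ being trivial. By Lemma 3.3(1), the closure of a $\mathcal G$-orbit in projective space is countable. By compactness and Zorn's lemma, it contains a minimal nonempty closed set $Y$ with $gY\subseteq Y$ for all $g\in\mathcal G$.

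Each $g$ is continuous and injective, so the non-isolated points of $Y$ form a closed invariant set. This is a proper subset of $Y$ by Baire's theorem, so it is empty. Thus $Y$ is finite and $\mathcal G$ permutes it.

The kernel of this action is large and fixes a line $\ell$. Its action on $\mathbb C^r/\ell$ is p-sparse. Applying the induction hypothesis and taking the preimage, we may assume that $\mathcal G$ is upper triangular.

*Step II: Diagonal entries.* The map $g\mapsto(g_{ii}/g_{11})_i$ is a homomorphism to $\mathbb T^r$. By Lemma 3.3(2), the closure of its image is countable. A closed submonoid of a compact group is a group, and a countable compact group is finite. Passing to the kernel, we may assume that all ratios of diagonal entries lie in $2^{\mathbb Z}$.

*Step III: Diagonal form.* We claim that $\mathbb C^r$ is now a semisimple $\mathcal G$-module. Its composition factors are the diagonal characters, so the claim gives $\mathcal G\subseteq\Delta$ in a suitable basis.

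Suppose the claim fails, and take a minimal submodule $V$ that is not semisimple. It has a unique maximal submodule $V'$, since otherwise it would be a sum of two semisimple modules. Also $V'\ne0$. The quotient of $V$ by a maximal submodule of $V'$ is two-dimensional and has exactly one invariant line.

The action on this quotient is p-sparse. Choose coordinates in which the other lines are spanned by the vectors $(z,1)$. Then $\mathcal G$ acts by affine maps

$$
z\mapsto\lambda z+\beta,\qquad\lambda\in2^{\mathbb Z},
$$

with no common fixed point.

None of these maps is a translation by some $\beta\ne0$. Otherwise the pairs $(k\beta,1)$ with $k\ge1$ would be p-sparse, while the numbers $k\beta$ are dense in a circle of $\mathbb T$. This contradicts Lemma 3.3(2).

Hence there are two maps $\phi,\psi$ with slopes different from 1 and with distinct fixed points. Suppose their slopes lie on opposite sides of 1. Then $\phi^a\psi^b$ has slope 1 for some $a,b\ge1$, so it is the identity. The fixed points would then coincide. So the slopes lie on the same side of 1. The monoid of inverses is also p-sparse, so we may assume both slopes are less than 1.

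Take a closed disc containing both fixed points in its interior. High powers of $\phi$ and $\psi$ contract it into two disjoint subdiscs. The closure of an orbit therefore contains a Cantor set, contradicting Lemma 3.3(1). ∎

### C.2 Proof of Lemma 5.4

Let $\Sigma$ be a finite generating set of $D\times D$ matrices. We prove by downward induction on $r$ that the elements of rank at least $r$ form a p-sparse set. For $r=D$, apply the hypothesis to the image of the identity. The zero matrix causes no difficulty.

Let $1\le r<D$, and assume the set $M_{>r}$ of elements of rank greater than $r$ is p-sparse. Then so is

$$
\mathcal U=\{va:v\in M_{>r},\ a\in\Sigma,\ \operatorname{rank}(va)=r\}.
$$

Write an element $g$ of rank $r$ as a word over $\Sigma$. Repeatedly removing the shortest prefix of rank $r$ gives

$$
g=u_1\cdots u_s\,v,\qquad u_i\in\mathcal U,\quad v\in M_{>r}.
$$

Every product $u_i\cdots u_j$ has rank $r$. The exterior power $\Lambda^ru_i$ has rank one. Write it as $\alpha_i\beta_i$, with a column $\alpha_i$ and a row $\beta_i$ of length $d=\binom Dr$. Then $\beta_i\alpha_{i+1}\ne0$ for $i<s$.

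*Step I: Boundedly many segments.* Divide $1,\dots,s$ into consecutive segments. A segment starting at $i$ ends at the largest $j\ge i$ with $\beta_j\alpha_i\ne0$, or at $i$ if there is no such $j$.

Let the segments start at $i_1<\dots<i_k$. We have $\beta_{i_a-1}\alpha_{i_a}\ne0$ for $a\ge2$. For $b\ge a+2$, the index $i_b-1$ lies beyond segment $a$, so $\beta_{i_b-1}\alpha_{i_a}=0$. Thus the matrix $(\beta_{i_b-1}\alpha_{i_a})$, indexed by even $a$ and $b$, is triangular with nonzero diagonal. Its rank is at most $d$, so $k\le2d+1$.

The product over each segment lies in $\mathcal U$ or in

$$
\mathcal E=\{h: h\text{ is a nonempty product of elements of }\mathcal U,\ \operatorname{tr}\Lambda^rh\ne0\}.
$$

By Lemma 3.2(1), it remains to show that $\mathcal E$ is p-sparse.

*Step II: Finitely many base points.* Choose a finite set $\mathcal E_0\subseteq\mathcal E$ such that $\Lambda^r\mathcal E_0$ and $\Lambda^r\mathcal E$ have the same linear span. For $h\in\mathcal E$, the matrix $\Lambda^rh$ has rank one, so

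$$
\operatorname{tr}(\Lambda^rh\,\Lambda^rh)=(\operatorname{tr}\Lambda^rh)^2\ne0.
$$

Hence $\operatorname{tr}(\Lambda^rh\,\Lambda^rh_0)\ne0$ for some $h_0\in\mathcal E_0$. It suffices to treat the elements $h$ associated with one fixed $h_0$.

Factor $h_0=BC$, with $B$ of size $D\times r$ and $C$ of size $r\times D$, and put $W=\operatorname{im}h_0$. Then

$$
\det(ChB)=\operatorname{tr}(\Lambda^rh\,\Lambda^rh_0)\ne0,\qquad(h_0h)B=B(ChB).
$$

So $h_0h$ maps $W$ onto itself, with matrix $ChB$ in the basis given by the columns of $B$. By the hypothesis on $M_W$, the matrices $ChB$ form a p-sparse set.

*Step III: Recovering $h$.* The matrix $h$ has the same image as its first factor $u\in\mathcal U$ and the same kernel as its last factor $u'\in\mathcal U$. Let $J$ consist of $r$ independent columns of $u$, and let $J'$ consist of $r$ independent rows of $u'$.

Then $h=JGJ'$ for some $r\times r$ matrix $G$. Since $ChB=(CJ)\,G\,(J'B)$ is invertible, so are its three factors, and

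$$
h=J\,(CJ)^{-1}\,(ChB)\,(J'B)^{-1}\,J'.
$$

Each of these five factors ranges over a p-sparse set. By Lemma 3.2(1), so does $h$. ∎
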